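# The Minimax Regret of Semiparametric Contextual Pricing for Every Context Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semiparametric contextual pricing, a customer with utility index $u_t$ buys at price $p$ with probability $g(p-u_t)$. The tail $g$ is unknown and $\beta$-Hölder with $\beta\ge2$, and revenue is strongly unimodal. Two minimax rates are known: $T^{\frac{2\beta-1}{4\beta-3}}$ for worst-case contexts and $T^{\frac3{2\beta+1}}+\sqrt T$ for diverse ones. We determine the minimax regret, up to logarithmic factors, for every context sequence and every context distribution. It equals an explicit multiscale functional $\Phi$ of the indices when the utility is known, and $\Phi+\sqrt T$ when the utility is unknown and linear in fixed dimension $d$. One policy, given no information about future contexts, has regret $\widetilde O(\Phi+\sqrt{dT})$. The lower bound holds even for a seller who knows the sequence in advance. Both known rates are special cases. We also find that a bounded index density gives the new exponent $\frac{2\beta-1}{5\beta-5}$, that regret is not monotone in the number of customer types, and that reordering the customers can change the exponent.

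## 1 Introduction

A seller who personalizes prices must learn demand from the sales that those prices generate. In the standard semiparametric model, customer $t$ has context $\mathsf c_t$ and valuation
$$v_t=u_t+\xi_t,\qquad u_t=\mu_*(\mathsf c_t).$$
Neither the utility $\mu_*$ nor the tail function $g$ of the noise is known. The seller sees only whether each customer buys.

For linear utility, a $\beta$-Hölder tail and strongly unimodal revenue, Fan, Han, Lv, Xu and Zhou (2026) obtain regret $\widetilde O(T^{\frac{2\beta-1}{4\beta-3}}+\sqrt{dT})$ for arbitrary contexts. Their matching lower bound places the contexts on a grid tuned to $T$. Chai, Duan, Fan and Wang (2026) assume that the index has a regular density and obtain the minimax rate $T^{\frac3{2\beta+1}}+\sqrt T$. The exponents differ for every $\beta>2$. The difficulty of the problem therefore depends polynomially on who the customers are, and neither result identifies it for a general market.

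The source of this dependence is the first-order condition $g(p-u)+pg'(p-u)=0$. Posting the optimal price samples the *value* of $g$ at the offset $p-u$ for free, but the seller also needs the *slope*. The slope can be bought with price experiments, or inferred from values observed for other customers. The second route depends on the fine geometry of the indices at all scales and on their order of arrival. We quantify it up to logarithmic factors.

### 1.1 Our contributions

**A characterization for all contexts.** We define a functional $\Phi(u)$ of the sequence $u=(u_1,\dots,u_T)$. For each dyadic window, it takes the smaller of two costs: the loss from not knowing the slope there, and the price of learning the slope by experiment. For every deterministic context sequence and every i.i.d. context law, Theorem 3 shows that the minimax regret is
$$\widetilde\Theta\big(\mathbb E\,\Phi(u)\big)\ \ \text{(known utility)},\qquad \widetilde\Theta\big(\mathbb E\,\Phi(u)+\sqrt T\big)\ \ \text{(unknown linear utility, fixed }d).$$

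**One policy that is optimal for all of them.** The policy RENT treats each window as a rent-or-buy problem. Its regret $\widetilde O(\Phi(u)+\sqrt{dT})$ never exceeds the bound of Fan et al. (2026) by more than logarithmic factors. The result is statistical: with unknown utility, the running time is exponential in $d$.

**New rates.** Evaluating $\Phi$ gives Table 1. We know of no earlier matching bounds for the last three rows.

| Utility indices | Order of $\Phi$, up to logarithms | Source |
|---|---|---|
| Worst case | $T^{\frac{2\beta-1}{4\beta-3}}$ | Fan et al. (2026); Corollary 2(a) |
| Diverse density | $T^{\frac3{2\beta+1}}$ | Chai et al. (2026); Corollary 2(b) |
| Regular law of dimension $s\in(0,1]$ | $T^{\frac{2+s}{2\beta+s}}$ | Corollary 2(b) |
| Worst bounded density | $T^{\frac{2\beta-1}{5\beta-5}}$ | Corollary 2(c) |
| $K$ equally spaced types | $\min\{\sqrt{KT},\,TK^{2-2\beta}+T^{\frac3{2\beta+1}}\}$ | Corollary 2(d) |

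*Table 1. Minimax regret with known utility. For unknown linear utility and fixed $d$, add $\sqrt T$.*

### 1.2 Related works

The two papers above are the closest. They follow Fan, Guo and Yu (2024), who studied smooth unknown noise, and Wang and Chen (2025), who found the rate $T^{3/5}$ at $\beta=2$. Without unimodality, Gong et al. (2026) obtain the worst-case rate $T^{\frac{\beta+1}{2\beta+1}}$. From Fan et al. (2026) we take the model, the pilot interface, the coarse anchors and the local regret counters in the lower bound. The adaptive pilot is due to Tullii et al. (2024).

That varied contexts can replace exploration is known for linear bandits (Kannan et al. 2018, Bastani et al. 2021), and Chai et al. (2026) brought this idea to the present model. Design-dependent rates in nonparametric regression are studied by Gaïffas (2005). In pricing, the learner can also move the design at a quadratic cost.

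Several tools are borrowed. The residual tests are those of Davies, Kovac and Meise (2009). The rent-or-buy rule goes back to Karlin et al. (1988), and the $\sqrt T$ lower bound uses the uninformative prices of Broder and Rusmevichientong (2012). We also use one-point gradient estimates (Flaxman et al. 2005), exponential weights (Cesa-Bianchi and Lugosi 2006), determinant doubling (Abbasi-Yadkori et al. 2011) and classical weighted Fekete points.

*Organization.* Section 2 gives the model and defines $\Phi$. Section 3 presents RENT. Section 4 treats linear utility and states the matching lower bounds. Section 5 evaluates $\Phi$, and Section 6 discusses limitations. The appendices contain the remaining proofs.

*Notation.* Put $\lambda=\log T$ and $k=\lceil\beta\rceil-1$. Let $\mathcal P$ be the real polynomials of degree at most $k$. Positive constants $c,C$ depend only on the constants in our assumptions, and $T$ is assumed larger than such a constant. Tildes hide powers of $\lambda$. For $Q\in\mathcal P$ and an interval $J$, we freely use Markov's inequality $\sup_J|Q'|\le C|J|^{-1}\sup_J|Q|$ and the bound $\sup_JQ^2\le C|J|^{-1}\int_JQ^2$.

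## 2 Problem formulation and assumptions

### 2.1 Dynamic pricing with binary feedback

The noises $\xi_t$ are i.i.d. with mean zero and tail $g(z)=\mathbb P(\xi_t\ge z)$. The context sequence is independent of the noises and of the seller's randomization, and we condition on it in the upper bounds. After seeing $\mathsf c_t$, the seller posts $p_t\in[0,p_{\max}]$ and observes $y_t=\mathbf 1\{v_t\ge p_t\}$. Let $r(u,p)=p\,g(p-u)$, with maximizer $p^*(u)$ over $[0,p_{\max}]$. Then
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\big[r(u_t,p^*(u_t))-r(u_t,p_t)\big].$$

### 2.2 Smoothness and revenue curvature

**Assumption A (Boundedness).** The indices lie in a known compact interval $\mathcal U$ of positive length, and $v_t\in[0,p_{\max}]$. Put $V=p_{\max}+\max_{u\in\mathcal U}|u|$.

**Assumption B (Smoothness).** For some $\beta\ge2$, the tail belongs to $\mathcal H(L)$. This is the set of $f$ on $[-V,V]$ such that $\|f^{(j)}\|_\infty\le L$ for $0\le j\le k$ and $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}$.

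**Assumption C (Strong unimodality).** For every $u\in\mathcal U$ and $p\in[0,p_{\max}]$,
$$r(u,p^*(u))-r(u,p)\ge\tfrac\sigma2(p-p^*(u))^2 .$$
Moreover, $[p^*(u)-\rho,p^*(u)+\rho]\subset[0,p_{\max}]$, and $r(u,\cdot)$ is $\sigma$-strongly concave on this interval.

An instance satisfying A–C is *admissible*. The seller knows the constants. These conditions follow from the assumptions and Lemma 1 of Fan et al. (2026). Since $g'$ is Lipschitz, the loss in a round is also at most $C(p_t-p^*(u_t))^2$.

**Lemma 1.** *The oracle offset $\phi(u)=p^*(u)-u$ satisfies $g'(\phi(u))\le-\sigma/2$ on $\mathcal U$. It extends to a bijection of $\mathbb R$ such that $\phi$ and $\phi^{-1}$ are $C$-Lipschitz.*

### 2.3 The complexity of an index sequence

A *window* is an interval $I=(a_I-h,a_I+h)$ with scale $h\in\{1,\frac12,\frac14,\dots\}$, $h\ge1/T$, and center $a_I\in\frac h2\mathbb Z$. Its *core* is $[a_I-\frac h2,a_I+\frac h2]$. At each scale, a point lies in at least one core and in at most four windows. Let
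$$\chi(x)=e^{-1/(1-x^2)}\mathbf 1\{|x|<1\},\qquad \chi_I(x)=\chi\big((x-a_I)/h\big),\qquad w_I=\chi_I^2 .$$

**Definition 1.** For a real sequence $x$ of length at most $T$ and a window $I$ of scale $h$, put
$$\|Q\|_{I,\tau}^2=h^{-2\beta-1}\int_IQ^2+\sum_{t\le\tau}w_I(x_t)Q(x_t)^2,\qquad
\Gamma_I(x)=\max_\tau\ \max_{Q\in\mathcal P:\,\|Q\|_{I,\tau}\le1}\ \sum_{t\le\tau}w_I(x_t)Q'(x_t)^2 .$$
Define
$$M_I(x)=\min\{\Gamma_I(x),\,h^{2-2\beta}\},\qquad \Phi(x)=\sum_IM_I(x).$$

The constraint $\|Q\|_{I,\tau}\le1$ says that the bump $\chi_IQ$ has height $O(h^\beta)$ and cannot be detected from samples at $x_1,\dots,x_\tau$. Thus $\Gamma_I$ is the largest loss that an undetected bump can cause, which we call the *rent*. Ruling out such bumps by experiment takes about $h^{-2\beta}$ price changes of size $h$, so $h^{2-2\beta}$ is the *purchase price*.

The inner maximum is a generalized eigenvalue of two $(k+1)\times(k+1)$ matrices. Hence $\Phi$ can be computed online, with $O(\log T)$ such eigenvalue problems per round.

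**Lemma 2.** *With $n_I=\sum_tw_I(x_t)$,*
$$\tfrac12\min\{n_Ih^{2\beta-2},h^{-2}\}\le M_I(x)\le\Gamma_I(x)\le Cn_Ih^{2\beta-2}.$$

At $\beta=2$, Lemma 2 shows that only the visit counts matter. For $\beta>2$, the arrangement of the points matters as well.

**Lemma 3 (Stability).** *Let $\phi$ be any bijection of $\mathbb R$ such that $\phi$ and $\phi^{-1}$ are $C$-Lipschitz. For all $x,u\in\mathbb R^T$,*
$$\Phi(x)\le C\lambda^{12\beta+3}\,\Phi(u)+C\lambda^{-4\beta}\sum_t(x_t-\phi(u_t))^2 .$$

The small coefficient on the last term is essential. It lets the policy compute rents from its own estimated offsets and absorb the resulting errors.

## 3 RENT under a pilot interface

**Assumption D (Pilot interface).** Let $1/T\le\eta\le1/\lambda$.

1. An outer procedure prices at most $n_0$ rounds itself. In every other round, called *active*, it supplies $\tilde u_t\in\mathcal U$ and an anchor $\bar p_t\in[\frac{3\rho}4,p_{\max}-\frac{3\rho}4]$ before the price is chosen.
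2. With probability at least $1-T^{-2}$, all active rounds satisfy $|\tilde u_t-u_t|\le\eta$ and $|\bar p_t-p^*(u_t)|\le\rho/4$.
3. The seller has $\mathcal U$-valued candidate utilities $\mu^1,\dots,\mu^N$. One of them, indexed by $\circ$, satisfies $|\mu^\circ(\mathsf c_t)-u_t|\le1/T$ for all $t$.

The pilot decides where to explore. It is too inaccurate for comparing nearby customers, so each candidate fits its own tail function.

### 3.1 The policy

Let $z_s^i$ be $p_s-\mu^i(\mathsf c_s)$ rounded toward zero to a multiple of $1/T$. Put $\bar G=(L+2)(1+p_{\max})/\eta$.

**Algorithm 1: Rent-or-buy Exploration with Nonparametric Tests (RENT).** Start with weights $\pi^i=1/N$. In an inactive round, record the outcome and set $x_t=0$. In an active round, do the following.

1. **Fit.** For each $i$, choose $\hat g_t^i\in\mathcal H(L)$ such that, for every interval $J$,
$$\Big|\sum_{s<t:\,z_s^i\in J}\big(y_s-\hat g_t^i(z_s^i)\big)\Big|\le(3\sqrt\lambda+2L)\sqrt{\#\{s<t:z_s^i\in J\}}.\tag{1}$$
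If there is none, take $\hat g_t^i=0$. Put $\hat r_t^i(p)=p\,\hat g_t^i(p-\mu^i(\mathsf c_t))$.
2. **Center.** Let $\hat p_t$ maximize $\sum_i\pi^i\hat r_t^i(p)$ over $|p-\bar p_t|\le\rho/4$. Put $x_t=\hat p_t-\tilde u_t$ and $\gamma_t^i=(\hat r_t^i)'(\hat p_t)$.
3. **Buy.** *Open* every unopened window with $24k\eta\le h\le\rho/8$ and $\Gamma_I(x_1,\dots,x_t)>h^{2-2\beta}$. It requests $m_I=\lceil\lambda^3h^{-2\beta}\rceil$ samples at each node $a_I+\frac{jh}{2k}$, $0\le j\le k$. It is *pending* until all its requests are served.
4. **Post.** Draw $\epsilon_t\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. If $\epsilon_t=0$ and a pending window contains $x_t$, serve one request of a largest such window by posting $\tilde u_t$ plus the requested node. Otherwise post $\hat p_t+\epsilon_t\eta$.
5. **Update.** Put $G_t=2\epsilon_tp_ty_t/\eta$. Multiply each $\pi^i$ by $\exp(-(G_t-\gamma_t^i)^2/(8\bar G^2))$ and normalize.

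All posted prices are feasible, because $\hat p_t\in[\rho/2,p_{\max}-\rho/2]$ and $|p_t-\hat p_t|\le\rho/2$.

### 3.2 Exploration, aggregation and estimation

Define the centering error $e_t=x_t-\phi(u_t)$ and the displacement $\delta_t=z_t^\circ-x_t$. In an active round, let $h_t$ be the largest scale of a pending window containing $x_t$, or $0$ if there is none. Also put
$$f_t=\hat g_t^\circ-g,\qquad \mathcal E_t=f_t(x_t)^2+f_t'(x_t)^2 .$$
Set $h_t=\mathcal E_t=0$ in inactive rounds. Finally, let
$$R_0=1+n_0+T\eta^2+\eta^{-2}\log N .$$
The next three lemmas hold under Assumptions A–D.

**Lemma 4 (Exploration).** $\mathbb E\sum_t(h_t^2+\delta_t^2)\le C\lambda^3\,\mathbb E\Phi(x)+CR_0$.

**Lemma 5 (Aggregation).** $\mathbb E\sum_te_t^2\le C\,\mathbb E\sum_t\mathcal E_t+CR_0$.

**Lemma 6 (Estimation).** $\mathbb E\sum_t\mathcal E_t\le C\lambda^5\,\mathbb E\Phi(x)+C\lambda^2R_0$.

Lemma 6 is the main step. It shows that the error of any Hölder function passing the tests is controlled by the polynomial rents of Definition 1.

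### 3.3 Conditional regret guarantee

**Theorem 1.** *Under Assumptions A–D, for every context sequence, RENT satisfies*
$$\mathrm{Regret}(T)\le C\lambda^{12\beta+8}\,\Phi(u)+C\lambda^2\big(1+n_0+T\eta^2+\eta^{-2}\log N\big).$$

*Proof.* Lemmas 4–6 give
$$\mathbb E\sum_t(e_t^2+\delta_t^2)\le C\lambda^5\,\mathbb E\Phi(x)+C\lambda^2R_0.\tag{2}$$
Insert (2) into Lemma 3. Since $4\beta\ge8$, the coefficient of $\mathbb E\Phi(x)$ on the right is at most $1/2$. Also $\Phi(x)\le CT$ by Lemma 2. Rearranging gives
$$\mathbb E\Phi(x)\le C\lambda^{12\beta+3}\Phi(u)+C\lambda^{-6}R_0 .$$
Substitute this into (2) and use $|p_t-p^*(u_t)|\le|e_t|+|\delta_t|+2/T$. ∎

## 4 The linear utility model: adaptive pilot and minimax optimality

### 4.1 Fully online guarantee

**Assumption E (Linear utility).** We have $\mu_*(\mathsf c)=\mathsf c^\top\theta$, with $\mathsf c_t,\theta\in\mathbb R^d$, $\|\mathsf c_t\|_2\le1$ and $\|\theta\|_2\le C_\theta$.

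**Corollary 1.** *With the pilots of Appendix C, for every admissible instance and every context sequence, RENT has regret $\widetilde O(\Phi(u))$ if $\mu_*$ is known, and $\widetilde O(\Phi(u)+\sqrt{dT})$ under Assumption E with $\theta$ unknown.*

### 4.2 Matching lower bounds

An instance *has slack* if it is admissible with $(L/2,2\sigma,2\rho)$ in place of $(L,\sigma,\rho)$. A linear instance $(\theta_0,g_0)$ is *interior* if it has slack, $g_0\in C^\infty(\mathbb R)$, $u_t\pm\rho\in\mathcal U$ and $v_t\in[\rho,p_{\max}-\rho]$. For suitable constants, an example is smoothed uniform noise on $[-0.4,0.4]$ with $p_{\max}=1$ and indices near $1/2$.

**Theorem 2 (Lower bounds).** *Let the contexts be independent, with arbitrary laws known to the seller. Point masses are allowed.*

*(a) If $(\mu_*,g_0)$ has slack, then for every policy there is an admissible instance $(\mu_*,g)$ on which*
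$$\mathrm{Regret}(T)\ge c\lambda^{-12\beta-9}\,\mathbb E\Phi(u)-C.$$

*(b) If $(\theta_0,g_0)$ is interior, there is an admissible linear instance $(\theta_1,g_1)$ with $\|\theta_1-\theta_0\|_2\le T^{-1/4}$ such that every policy has regret at least $c\sqrt T$ on one of the two. Here constants may depend on $g_0$.*

Our main result follows.

**Theorem 3 (Minimax regret for all contexts).** *Let the contexts be independent. In particular, they may be any deterministic sequence or be i.i.d. from any law.*

*(a) Let $\mu_*$ be known, and suppose $(\mu_*,g_0)$ has slack for some $g_0$. Over all admissible tails,*
$$1+\inf_{\mathrm{policies}}\ \sup_g\ \mathrm{Regret}(T)=\widetilde\Theta\big(\mathbb E\Phi(u)\big).$$

*(b) Let $d$ be fixed, let $(\theta_0,g_0)$ be interior, and put $u^0_t=\mathsf c_t^\top\theta_0$. Over all admissible linear instances with $\|\theta-\theta_0\|_2\le T^{-1/4}$,*
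$$\inf_{\mathrm{policies}}\ \sup_{\theta,g}\ \mathrm{Regret}(T)=\widetilde\Theta\big(\mathbb E\Phi(u^0)+\sqrt T\big).$$

*The hidden factors do not depend on the contexts. RENT attains both rates without knowing the context laws or $\theta_0$.*

*Proof.* Combine Corollary 1 and Theorem 2. In (b), Lemma 3 with the identity map gives $\Phi(u)\le C\lambda^{12\beta+3}\Phi(u^0)+C\sqrt T$ throughout the neighborhood. ∎

## 5 Applications to specific markets

Fix a subinterval $\mathcal U_0\subset\mathcal U$ of positive length. A law $\nu$ is *$s$-regular* if $\nu([x-b,x+b])\asymp b^s$ for all $x$ in its support and all $b\le1$. Following Chai et al. (2026), it is *diverse* if it has a density on an interval that is comparable to a nonnegative power of the distance to the endpoints. Constants below may depend on $\mathcal U_0$ and on the constants in these definitions.

**Corollary 2.**

*(a) Every sequence in $\mathcal U$ has $\Phi(u)=\widetilde O(T^{\frac{2\beta-1}{4\beta-3}})$.*

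*(b) For i.i.d. indices from an $s$-regular law with $0<s\le1$, we have $\mathbb E\Phi(u)=\widetilde\Theta(T^{\frac{2+s}{2\beta+s}})$. For a diverse law, the same holds with $s=1$.*

*(c) Suppose each $u_t$ has conditional density at most $D\ge1$ given the earlier indices. Then*
$$\mathbb E\Phi(u)=\widetilde O\Big(\min\big\{(DT)^{\frac{2\beta-1}{5\beta-5}},\,T^{\frac{2\beta-1}{4\beta-3}}\big\}\Big).$$
*For each $T$ and each $D\ge C$, some i.i.d. law on $\mathcal U_0$ with density at most $D$ attains this order.*

*(d) For i.i.d. indices uniform on the midpoints of $K$ equal subintervals of $\mathcal U_0$,*
$$\mathbb E\Phi(u)=\widetilde\Theta\Big(\min\big\{\sqrt{KT},\ TK^{2-2\beta}+T^{\frac3{2\beta+1}}\big\}\Big).$$

*(e) With probability tending to one, an i.i.d. uniform sample from $\mathcal U_0$ has a reordering with $\Phi\ge cT^{\frac{2\beta-1}{5\beta-5}}$.*

Part (b) recovers the rate of Chai et al. (2026) from a condition on the true index alone. Their analysis of unknown utility also imposes diversity and conditional-mean regularity on the estimated index.

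By (c), a bounded index density guarantees $\widetilde O(\sqrt T)$ regret exactly when $\beta\ge3$, whereas a diverse density needs only $\beta\ge5/2$.

By (d), when $\beta>2$ the regret rises with the number of types until $K\asymp T^{1/(4\beta-3)}$ and then falls. The hard instance of Fan et al. (2026) lies at the peak.

## 6 Discussions

Up to logarithms, the cost of learning the noise distribution is the sum of the offline optima of rent-or-buy problems, one for each window. Knowing the contexts in advance saves at most logarithmic factors.

Three limitations remain. RENT maintains exponentially many candidates in $d$, and we do not give an efficient version. We do not claim that $\sqrt{dT}$ has the optimal dependence on $d$. Finally, the policy uses the structural constants, including $\beta$, and the logarithmic factors have not been optimized.

## Appendix A. Proofs for Section 2

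We use two properties of the cutoff. Both follow from $|(\log\chi)'|\le2(\log\chi)^2$ on $(-1,1)$:
$$\chi_I(x)\ge1/T,\quad |y-x|\le ch/\lambda^2\quad\Longrightarrow\quad e^{-1}\le\chi_I(y)/\chi_I(x)\le e,\tag{3}$$
$$h|\chi_I'|\le C\lambda^2\chi_I+C/T.\tag{4}$$
Also, $\|Q\|_{I,0}\le1$ implies $\sup_I|Q^{(j)}|\le Ch^{\beta-j}$ for all $j$.

### A.1 Proof of Lemma 1

Put $z=\phi(u)$. The first-order condition and quadratic growth at $p=0$ give
$$-g'(z)=r(u,p^*(u))/p^*(u)^2\ge\sigma/2,\qquad u=-z-g(z)/g'(z).$$
Hence $|u-u'|\le C|z-z'|$ for $z'=\phi(u')$.

If $|u-u'|\le\rho$, the prices $u+z'$ and $u'+z$ are feasible. Adding the two growth inequalities gives $(u-u')(g(z)-g(z'))\ge\sigma(z-z')^2$, so $|z-z'|\le L|u-u'|/\sigma$. Thus $\phi$ is bi-Lipschitz on $\mathcal U$, and therefore monotone. Extend it linearly. ∎

### A.2 Proof of Lemma 2

The upper bound follows from $\sup_I|Q'|\le Ch^{\beta-1}$. For the lower bound, a multiple of $Q(x)=x-a_I$ gives $\Gamma_I\ge n_I/(h^{2-2\beta}+n_Ih^2)$. Also $h^{-2}\le h^{2-2\beta}$. ∎

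### A.3 Small rent spreads the design

**Lemma 7.** *Fix $x$ and $I$. Put $\ell=(\Gamma_I(x)+h^{-2})^{-1/2}$ and*
$$\Xi_\tau(y)=\sup\{Q(y')^2:\ |y'-y|\le\ell,\ Q\in\mathcal P,\ \|Q\|_{I,\tau}\le1\}.$$
*Then $\sum_{t\le\tau}w_I(x_t)\Xi_\tau(x_t)\le C$ for every $\tau$, and $\sum_tw_I(x_t)\Xi_t(x_t)\le C\lambda$.*

*Proof.* Markov's inequality and the definition of $\Gamma_I$ give $\|Q'\|_{I,\tau}\le C\ell^{-1}\|Q\|_{I,\tau}$. Iterating, $\ell^j\|Q^{(j)}\|_{I,\tau}\le C\|Q\|_{I,\tau}$ for $j\le k$. Let $Q_0,\dots,Q_k$ be an orthonormal basis for this norm. Cauchy–Schwarz and Taylor's formula give
$$\Xi_\tau(y)\le C\sum_{i,j}\ell^{2j}Q_i^{(j)}(y)^2 .$$
Summing against $w_I(x_t)$ proves the first claim.

Let $\mathbf A_t$ be the matrix of $\|\cdot\|_{I,t}^2$ in a basis orthonormal for $\|\cdot\|_{I,0}$. These matrices increase and lie between $\mathbf I$ and $(1+CT)\mathbf I$. Split time into $O(\lambda)$ blocks on which $\lfloor\log_2\det\mathbf A_t\rfloor$ is constant. If $t$ is in a block ending at $\tau$, then $\mathbf A_\tau\preceq2\mathbf A_t$, so $\Xi_t\le2\Xi_\tau$. Apply the first claim to each block. ∎

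### A.4 Proof of Lemma 3

Put $\Lambda=\lambda^{4\beta+1}$, $z_t=\phi(u_t)$ and $e_t=x_t-z_t$. Write $M_I=M_I(x)$. Let $E_I$ be the sum of $e_t^2$ over rounds with $x_t\in I$ or $z_t\in I$. Then $\sum_IE_I\le C\lambda\sum_te_t^2$. We divide the windows into three groups.

*Case 1: $M_I\le E_I/\Lambda$.* These contribute at most $C\lambda\Lambda^{-1}\sum_te_t^2$.

*Case 2: $M_I\le\Lambda^2h^{-2}$.* Among rounds with $x_t\in I$, let $n'$ have $|e_t|>\Lambda h$ and let $n''$ be the number of others. By Lemma 2,
$$M_I\le Cn'h^2+C\Lambda^2\min\{n''h^{2\beta-2},h^{-2}\}.$$
The first term is at most $CE_I/\Lambda^2$. In the $n''$ rounds, $u_t$ is within $C\Lambda h$ of $\phi^{-1}(a_I)$. It therefore lies in the core of one of $C\Lambda$ nearby windows $J$ of scale $h$. By Lemma 2, the second term is at most $C\Lambda^2\sum_JM_J(u)$. Each $J$ is used by at most $C\Lambda$ windows $I$, so these second terms total at most $C\Lambda^3\Phi(u)$.

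*Case 3: all other windows.* Since $M_I\le h^{2-2\beta}$, we have
$$h^{2\beta-2}E_I\le\Lambda,\qquad h^{2\beta-4}\le\Lambda^{-2},\qquad h^{2\beta-4}E_I\le M_I/\Lambda .$$
Also $h\ge cT^{-1/4}$ by Lemma 2. Let $(Q,\tau)$ attain $\Gamma_I(x)$. The functions $\chi_IQ$ and $\chi_IQ'$ have Lipschitz constants $Ch^{\beta-1}$ and $Ch^{\beta-2}$. Moving from $x_t$ to $z_t$ therefore gives
$$\sum_{t\le\tau}(\chi_IQ)(z_t)^2\le C\Lambda,\qquad \sum_{t\le\tau}(\chi_IQ')(z_t)^2\ge M_I/3 .$$
Rounds with $\chi_I(z_t)<1/T$ contribute at most $C/T$ to the second sum.

Choose a dyadic $h'\asymp h/\lambda^2$, with $h/h'$ independent of $I$, small enough that (3) applies across $\phi(J)$ for windows $J$ of scale $h'$. The indices of the remaining rounds lie in the cores of at most $C\lambda^2$ such windows. So there are a window $J$ and a number $\chi_0>0$ such that $\chi_I\circ\phi\asymp\chi_0$ on $J$ and
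$$\sum_{t\le\tau:\,u_t\in\mathrm{core}(J)}\chi_0^2\,Q'(z_t)^2\ge cM_I/\lambda^2.\tag{5}$$
In particular, $\phi(J)\subset I$.

Replace every complex root $a+ib$ of $\chi_0Q$ by $\phi^{-1}(a)+ib$, keeping the leading coefficient. The result is a real polynomial $R\in\mathcal P$ with $|R|\asymp\chi_0|Q\circ\phi|$ on $\mathbb R$. In the norm defined by the sequence $u$,
$$\|R\|_{J,\tau}^2\le C(h/h')^{2\beta}+C\Lambda\le C\Lambda .$$
Put $\ell=(\Gamma_J(u)+h'^{-2})^{-1/2}$. Markov's inequality on $\phi([u_t-\ell,u_t+\ell])$ gives
$$\chi_0|Q'(z_t)|\le C\ell^{-1}\sup_{|y-u_t|\le\ell}|R(y)|.$$
By (5) and Lemma 7, $M_I\le C\lambda^2\Lambda(\Gamma_J(u)+h'^{-2})$. The term with $h'^{-2}$ is at most $C\lambda^6\Lambda h^{-2}\le M_I/2$. Since also $M_I\le h'^{2-2\beta}$, we get $M_I\le\Lambda^2M_J(u)$. Each $J$ is used by at most four windows $I$.

Adding the three cases proves the lemma. ∎

## Appendix B. Proofs for Section 3

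The true tail passes (1) for candidate $\circ$ at all times, with probability at least $1-T^{-2}$. To see this, apply the Azuma–Hoeffding inequality to the first $n$ visits to each of the $O(T^2)$ grid intervals, for each $n\le T$. Then use $|g(z_s^\circ)-g(p_s-u_s)|\le2L/T$.

Let $\mathcal G$ be the intersection of this event with the event in Assumption D. The quantities $e_t$, $\delta_t$ and $\mathcal E_t$ are bounded, so $\mathcal G^c$ contributes $O(1)$ to each expectation below.

### B.1 Proof of Lemma 4

An opened window has $M_I(x)=h^{2-2\beta}$ and is served at most $C\lambda^3h^{-2\beta}$ times. A round with $h_t>0$ serves a window of scale $h_t$ with conditional probability $1/2$. Hence $\mathbb E\sum_th_t^2\le C\lambda^3\mathbb E\Phi(x)$. On $\mathcal G$, active rounds have $|\delta_t|\le4\eta+2h_t$. Inactive rounds contribute at most $Cn_0$. ∎

### B.2 Proof of Lemma 5

Sums here run over active rounds. Put $\bar\gamma_t=\sum_i\pi^i\gamma_t^i$, using the current weights, and $\gamma_t=\partial_pr(u_t,\hat p_t)$.

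Both $G_t$ and $\gamma_t^i$ lie in $[-\bar G,\bar G]$, where $\gamma\mapsto\exp(-(G_t-\gamma)^2/(8\bar G^2))$ is concave. Jensen's inequality, applied to the total unnormalized weight in each round, gives
$$\sum_t(G_t-\bar\gamma_t)^2\le\sum_t(G_t-\gamma_t^\circ)^2+8\bar G^2\log N .$$
Conditionally on everything before $\epsilon_t$ is drawn, the mean of $G_t$ is
$$\frac{r(u_t,\hat p_t+\eta)-r(u_t,\hat p_t-\eta)}{2\eta}=\gamma_t+O(\eta).$$
The conditional variances cancel when we take expectations. Therefore
$$\mathbb E\sum_t(\gamma_t-\bar\gamma_t)^2\le C\,\mathbb E\sum_t(\gamma_t-\gamma_t^\circ)^2+CR_0 .$$

On $\mathcal G$, the points $\hat p_t-u_t$ and $\hat p_t-\mu^\circ(\mathsf c_t)$ are within $2\eta$ of $x_t$. Thus $(\gamma_t-\gamma_t^\circ)^2\le C\mathcal E_t+C\eta^2$.

Also on $\mathcal G$, the price $p^*=p^*(u_t)$ is feasible in Step 2, and $|\hat p_t-p^*|\le\rho/2$. Optimality of $\hat p_t$ and strong concavity give
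$$\bar\gamma_t(p^*-\hat p_t)\le0,\qquad \gamma_t(p^*-\hat p_t)\ge\sigma(p^*-\hat p_t)^2 .$$
Hence $|e_t|\le\eta+|\gamma_t-\bar\gamma_t|/\sigma$, and the lemma follows. ∎

### B.3 From smooth functions to polynomials

**Lemma 8.** *Let $0\le j\le k$ and $\alpha>0$. Suppose $f\in C^j$ satisfies $\alpha\le|f^{(j)}|\le3\alpha$ on a compact interval $B$.*

*(i) There are $P_1,P_2\in\mathcal P$ with $|f|\le|P_1|+|P_2|\le C|f|$ on $B$.*

*(ii) If $j\ge1$ and $[x-\ell,x+\ell]\subset B$, then $|f'(x)|\le C\ell^{-1}\sup_{|y-x|\le\ell}|f(y)|$.*

*Proof.* (i) For $j=0$, take $P_1=0$ and $P_2=3\alpha$. For $j\ge1$, fix $\varepsilon>0$ and put $\omega=|f|+\varepsilon$. Choose $y_1,\dots,y_j\in B$ to maximize
$$\prod_{i<i'}|y_i-y_{i'}|\Big/\prod_i\omega(y_i).$$
Let $l_i$ be the Lagrange basis polynomials at these points. Replacing $y_i$ by $y$ cannot increase the objective, so $|l_i(y)|\,\omega(y_i)\le\omega(y)$ on $B$. The interpolant $P_1=\sum_if(y_i)l_i$ therefore satisfies $|P_1|\le j\omega$.

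Put $P_2(y)=\frac{3\alpha}{j!}\prod_i(y-y_i)$. The interpolation remainder formula gives $|P_2|/3\le|f-P_1|\le|P_2|$. Thus $|f|\le|P_1|+|P_2|\le(4j+3)\omega$. Let $\varepsilon\to0$ along a sequence on which both polynomials converge.

(ii) Let $S$ be the supremum. The $j$th finite difference with step $\ell/j$ gives $\alpha\ell^j\le CS$. The degree-$j$ Taylor polynomial of $f$ at $x$ is therefore bounded by $CS$ on $[x-\ell,x+\ell]$. Apply Markov's inequality to it. ∎

### B.4 Proof of Lemma 6

Work on $\mathcal G$. Fix an active round $t$ with $\mathcal E_t>0$, and write $f=f_t\in\mathcal H(2L)$.

*Step 1: choosing a scale.* Let
$$H=\max_{0\le i\le k}|f^{(i)}(x_t)|^{1/(\beta-i)}\le C,$$
and let $j$ attain the maximum. For a small constant $c_0$, take a dyadic $h\in(c_0H/2,c_0H]$. Then $h\le\rho/8$, and $B=[x_t-2h,x_t+2h]$ lies in $[-V,V]$. For $y\in B$ and $i\le k$, Taylor's formula gives
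$$|f^{(i)}(y)-f^{(i)}(x_t)|\le\sum_{m=i+1}^kH^{\beta-m}(2h)^{m-i}+2L(2h)^{\beta-i}\le\tfrac12H^{\beta-i}.$$
So Lemma 8 applies on $B$ with $\alpha=H^{\beta-j}/2$. Moreover, $|f|\le Ch^\beta$ and $|f'|\le Ch^{\beta-1}$ on $B$. In particular,
$$\mathcal E_t\le Ch^{2\beta-2}\le Ch^2.\tag{6}$$
Rounds with $h<24k\eta$ contribute at most $CT\eta^2$. Assign every other round to a window $I$ of scale $h$ whose core contains $x_t$. Then $I\subset B$.

*Step 2: using the tests.* Both $g$ and $\hat g_t^\circ$ satisfy (1). Hence the sum of $f(z_s^\circ)$ over an interval containing $n$ past offsets is at most $C\sqrt{\lambda n}$ in absolute value. If $f$ has one sign on that interval and varies by a factor at most $3$, the corresponding sum of squares is at most $C\lambda$.

For $j=0$, this applies to $B$ itself. For $j\ge1$, Rolle's theorem splits $B$ into at most $k$ intervals on which $f$ is monotone. So $B\cap\{|f|>1/T\}$ splits into $O(\lambda)$ intervals of the required kind. In both cases,
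$$\sum_{s<t:\,z_s^\circ\in B}f(z_s^\circ)^2\le C\lambda^2.\tag{7}$$

*Step 3: opened windows.* Suppose all requests of $I$ were served before round $t$. Each resulting offset is within $3\eta\le h/(8k)$ of its node. We obtain $m_I$ disjoint groups of $j+1$ samples in $B$, with offsets in a group at least $h/(4k)$ apart.

The divided difference of $f$ over a group has absolute value at least $\alpha/j!$. So some sample in each group has $|f|\ge ch^\beta$. The sum in (7) is then at least $c\lambda^3$, a contradiction.

Thus, if $I$ has been opened, it is still pending, and (6) gives $\mathcal E_t\le Ch_t^2$.

*Step 4: unopened windows.* Fix $I$, and consider the rounds assigned to $I$ at which it remains unopened. Let $\tau$ be the last one. Put
$$\ell=\big(\Gamma_I(x_1,\dots,x_\tau)+h^{-2}\big)^{-1/2},\qquad D_I=\sum_{s:\,x_s\in I}\delta_s^2 .$$
Since $I$ is unopened at $\tau$,
$$\ell^{-2}\le M_I(x)+h^{-2}\le2h^{2-2\beta}.\tag{8}$$

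Let $t$ be one of these rounds, and let $s<t$ have $x_s\in I$. If $|\delta_s|\le h/2$, then $z_s^\circ\in B$ and $f(x_s)^2\le2f(z_s^\circ)^2+Ch^{2\beta-2}\delta_s^2$. Otherwise $f(x_s)^2\le Ch^{2\beta}\le Ch^{2\beta-2}\delta_s^2$. By (7), the polynomials of Lemma 8(i) satisfy
$$\|P_1\|_{I,t}^2+\|P_2\|_{I,t}^2\le C(\lambda^2+h^{2\beta-2}D_I).$$

We also have $\mathcal E_t\le C\ell^{-2}\sup_{|y-x_t|\le\ell}f(y)^2$. For $j\ge1$ this is Lemma 8(ii). For $j=0$ it follows from $|f'(x_t)|\le|f(x_t)|/H$ and $\ell\le H$. Therefore
$$\mathcal E_t\le C\ell^{-2}(\lambda^2+h^{2\beta-2}D_I)\,\Xi_t(x_t).$$
Since $w_I\ge c$ on the core, Lemma 7 for $(x_1,\dots,x_\tau)$ and (8) bound the total over these rounds by
$$C\lambda^3(M_I(x)+h^{-2})+C\lambda D_I .$$
If $n_I\ge h^{-2\beta}$, then $h^{-2}\le2M_I(x)$ by Lemma 2. Otherwise, (6) and Lemma 2 bound the same total by $Cn_Ih^{2\beta-2}\le CM_I(x)$.

Finally, $\sum_ID_I\le C\lambda\sum_t\delta_t^2$. On $\mathcal G$ we have shown
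$$\sum_t\mathcal E_t\le CT\eta^2+C\sum_th_t^2+C\lambda^3\Phi(x)+C\lambda^2\sum_t\delta_t^2 .$$
Take expectations and apply Lemma 4. ∎

## Appendix C. Proof of the upper bound in Section 4

*Index pilot.* We use the rule of Tullii et al. (2024). Let $\mathbf V_t=\mathbf I+\sum_s\mathsf c_s\mathsf c_s^\top$ and $\hat\theta_t=\mathbf V_t^{-1}\sum_sp_{\max}y_s\mathsf c_s$, with sums over earlier uniform-price rounds. If $C_1\sqrt\lambda\,\|\mathsf c_t\|_{\mathbf V_t^{-1}}>\eta$, post a uniform price on $[0,p_{\max}]$. Otherwise let $\tilde u_t$ be the projection of $\mathsf c_t^\top\hat\theta_t$ onto $\mathcal U$.

The uniform-price rounds are determined by the contexts, and in them $\mathbb E[p_{\max}y_s]=u_s$. The ridge bias is at most $C_\theta\|\mathsf c_t\|_{\mathbf V_t^{-1}}$, and $\sum_s(\mathsf c_t^\top\mathbf V_t^{-1}\mathsf c_s)^2\le\|\mathsf c_t\|^2_{\mathbf V_t^{-1}}$. For large $C_1$, Hoeffding's inequality gives $|\tilde u_t-u_t|\le\eta$ in all other rounds with probability at least $1-T^{-3}$.

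Each uniform-price round multiplies $\det\mathbf V_t$ by at least $1+c\eta^2/\lambda$, and $\det\mathbf V_t\le(1+T)^d$. So there are at most $Cd\lambda^2/\eta^2$ of them.

*Anchors.* Split $\mathcal U$ into $\lceil\lambda\rceil$ equal bins, and take an equally spaced grid of $\lceil\lambda\rceil+1$ prices. On the first visits of $\tilde u_t$ to a bin, post each grid price $\lceil\lambda^3\rceil$ times. These $O(\lambda^5)$ rounds are inactive.

By Azuma–Hoeffding and the pilot bound, with probability at least $1-2T^{-3}$ each empirical revenue is within $C/\lambda$ of $r(u,p)$ for every $u\in\mathcal U$ within $\eta$ of the bin. By quadratic growth, the empirically best price is then within $C\lambda^{-1/2}\le\rho/4$ of $p^*(u)$. Its projection onto $[\frac{3\rho}4,p_{\max}-\frac{3\rho}4]$ is the anchor.

*Proof of Corollary 1.* For known utility, take $N=1$, $\tilde u_t=u_t$ and $\eta=1/T$. Then $R_0=O(\lambda^5)$, and $\Phi(u)\ge c$ by Lemma 2.

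For linear utility, take a $1/T$-net of the parameter ball and project its predictions onto $\mathcal U$. Then $\log N\le Cd\lambda$. With $\eta=(d/T)^{1/4}$, we get $R_0=\widetilde O(\sqrt{dT})$. If this $\eta$ exceeds $1/\lambda$, then $T\le\lambda^2\sqrt{dT}$ and the claim is trivial. Otherwise apply Theorem 1. ∎

## Appendix D. Proofs for the lower bounds in Section 4

**Lemma 9.** *Let $\nu_t$ be the law of $u_t$ given the earlier indices. Let $F_v:\mathcal U\to[0,b]$ be indexed by $v$ in a ball of radius $C$ in $\mathbb R^{k+2}$, and be $Cb$-Lipschitz in $v$. With probability at least $1-T^{-4}$, for all $v$ and $\tau$, each of*
$$\sum_{t\le\tau}F_v(u_t)\qquad\text{and}\qquad\sum_{t\le\tau}\int F_v\,d\nu_t$$
*is at most twice the other plus $Cb\lambda$.*

*Proof.* If $X\in[0,1]$ has conditional mean $m$, then $e^{X-2m}$ and $e^{m/2-X}$ have conditional means at most $1$. Multiply over rounds, bound the upper tails of the two products, and take a union bound over $\tau$ and a $1/T$-net of indices $v$. ∎

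Let $\phi$ be the oracle offset of $g_0$. Put $Z=\phi(\mathcal U)$, $z_t=\phi(u_t)$ and $p_t^0=u_t+z_t$. By Lemma 1, there is a constant $\zeta>0$ such that $g_0'\le-c$ and $c\le g_0\le1-c$ within distance $3\zeta$ of $Z$. Fix a smooth $\psi$ with $\int\psi=1$, supported at distances between $2\zeta$ and $3\zeta$ from $Z$.

*Admissible perturbations.* Let $F\in\mathcal H(C\kappa)$ have integral zero and be supported within $3\zeta$ of $Z$. We claim that $g_0+F$ is admissible for a small constant $\kappa$.

It is a tail function in $\mathcal H(L)$ with the same mean and support as $g_0$. The revenue and the Lipschitz constant of its derivative change by $O(\kappa)$. So the oracle price moves by $O(\sqrt\kappa)$, and the revenue remains $\sigma$-strongly concave within $2\rho$ of the old oracle price $p^0$. Outside that interval, the revenue gap is at least $\sigma(p-p^0)^2-C\kappa$. These facts give Assumption C.

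### D.1 Proof of Theorem 2(a)

*Step 1: choosing the bumps.* For a function $f$, put $A_t(f)=f(z_t)+p_t^0f'(z_t)$. This is the revenue slope at $p_t^0$ created by adding $f$ to $g_0$.

For each of the $O(T)$ windows meeting $Z$, apply Lemma 9 to $f(z_t)^2$ and $A_t(f)^2$, viewed as functions of $u_t$. Here $f=\chi_IP$, with $\deg P\le k+1$ and $\sup_I|P|\le Ch^\beta$, and $b=Ch^2$. Since $\Phi\le CT$, some realization of the indices satisfies all these inequalities and has $\Phi(u)\ge\mathbb E\Phi(u)-1$. We use this realization only to choose deterministic bumps.

Let $(Q,\tau_I)$ attain $\Gamma_I(z)$ for this realization. Put $f=\chi_IQ$ and $\tilde f(y)=f(y)(y-a_I)/h$. Then
$$A_t(\tilde f)=\frac{z_t-a_I}hA_t(f)+\frac{p_t^0}hf(z_t).$$
Since $p_t^0\ge\rho$, we get $|f(z_t)|/h+|f'(z_t)|\le C(|A_t(f)|+|A_t(\tilde f)|)$. By (4),
$$|(\chi_IQ')(z_t)|\le C\lambda^2\big(|A_t(f)|+|A_t(\tilde f)|\big)+Ch/T .$$
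So one of $f,\tilde f$ has $\sum_{t\le\tau_I}A_t^2\ge c\lambda^{-4}\Gamma_I(z)-Ch^2$. Both have sum of squares at most $1$ at $z_1,\dots,z_{\tau_I}$.

Pass to expectations by Lemma 9 and scale this function down. We obtain $f_I$ such that, for the random contexts,
$$\mathbb E\sum_{t\le\tau_I}f_I(z_t)^2\le1,\qquad S_I:=\mathbb E\sum_{t\le\tau_I}A_t(f_I)^2\le h^{2-2\beta},\tag{9}$$
and $S_I\ge c\lambda^{-5}M_I(z)-Ch^2$, with $M_I(z)$ evaluated at the chosen realization.

Windows with $2h>\zeta$ contribute $O(1)$ to $\Phi(z)$. Split the others into $O(\lambda)$ classes, each having one scale and centers in a coset of $3h\mathbb Z$. By Lemma 3 applied to $\phi^{-1}$, some class $\mathcal I$ satisfies
$$S:=\sum_{I\in\mathcal I}S_I\ge c\lambda^{-12\beta-9}\,\mathbb E\Phi(u)-C.\tag{10}$$
Its windows are separated by gaps of length at least $h$, and $S\le Ch^{1-2\beta}$.

*Step 2: the hard family.* Put $b_I=\int f_I=O(h^{\beta+1})$. For $\omega\in\{\pm1\}^{\mathcal I}$, define
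$$g_\omega=g_0+\kappa\sum_{I\in\mathcal I}\omega_I(f_I-b_I\psi).$$
The $f_I$ have disjoint supports and satisfy $\|f_I^{(j)}\|_\infty\le Ch^{\beta-j}$ for $j\le k+1$. So these are admissible perturbations.

Let $p_t^\omega$ be the oracle price under $g_\omega$. If $z_t\in I$, the revenue slope at $p_t^0$ is $\kappa\omega_IA_t(f_I)$. By strong concavity and smoothness, $p_t^\omega-p_t^0$ has the same sign and a comparable magnitude. If $z_t$ lies in no window of $\mathcal I$, then $p_t^\omega=p_t^0$. For small $\kappa$, always $|p_t^\omega-p_t^0|\le h/2$.

Fix a policy. Put $\Delta_t=p_t-p_t^\omega$ and
$$R^\omega=\mathbb E_\omega\sum_t\Delta_t^2,\qquad R_I^\omega=\mathbb E_\omega\sum_t\Delta_t^2\,\mathbf 1\{z_t\in I\text{ or }p_t-u_t\in I\}.$$
Then $\sum_IR_I^\omega\le2R^\omega$, and the regret is at least $\sigma R^\omega/2$. By (10), we may assume $R^\omega\le S$ for all $\omega$.

*Step 3: information about one sign.* We claim that, for $t\le\tau_I$,
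$$f_I(p_t-u_t)^2\le2f_I(z_t)^2+Ch^{2\beta-2}\big(\Delta_t^2\,\mathbf 1\{p_t-u_t\in I\}+A_t(f_I)^2\big).$$
Only the case $p_t-u_t\in I$ needs proof, and $f_I$ is $Ch^{\beta-1}$-Lipschitz. If $z_t\in I$, use $|p_t-p_t^0|\le|\Delta_t|+C|A_t(f_I)|$. If $z_t$ lies in another window of $\mathcal I$, then $|p_t-p_t^0|\ge h$, so $|p_t-p_t^0|\le2|\Delta_t|$. Otherwise $p_t-p_t^0=\Delta_t$. This proves the claim.

Also, $\psi(p_t-u_t)\ne0$ implies $|\Delta_t|\ge\zeta$.

Let $\omega'$ be $\omega$ with sign $I$ flipped. The two tails differ only where they are bounded away from $0$ and $1$. By the chain rule and (9), the Kullback–Leibler divergence between the laws of the first $\tau_I$ rounds is at most
$$C\kappa^2\big(1+h^{2\beta-2}(R_I^\omega+S_I)+h^{2\beta+2}R^\omega\big).$$
If $R_I^\omega\le S_I$, this is at most $C\kappa^2\le1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$.

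*Step 4: summing over signs.* Suppose $R_I^\omega\le S_I$ and $t\le\tau_I$. Since $\mathsf c_t$ is independent of the past, the two conditional laws of $p_t$ given $\mathsf c_t$ are also within total variation $1/2$. When $z_t\in I$, the two oracle prices differ by at least $c\kappa|A_t(f_I)|$. Summing over $t\le\tau_I$ gives
$$R_I^\omega+R_I^{\omega'}\ge c\kappa^2S_I .$$
This also holds when $R_I^\omega>S_I$. Sum over $I$ and average over $\omega$ to get $\max_\omega R^\omega\ge cS$. Now use (10). ∎

### D.2 Proof of Theorem 2(b)

*The alternative.* The function $U(z)=-z-g_0(z)/g_0'(z)$ is smooth near $Z$ and inverts $\phi$ on $Z$. Hence $|U'|\ge c$ on $Z$. Multiply $U$ by a smooth cutoff that equals $1$ near $Z$ and is supported within $\zeta$ of $Z$. With $\varepsilon=c_0T^{-1/4}$, define
$$\theta_1=(1-\varepsilon)\theta_0,\qquad \Psi(z)=z+\varepsilon U(z),\qquad g_1=g_0\circ\Psi^{-1}-b\psi,$$
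where $b=\int(g_0\circ\Psi^{-1}-g_0)=O(\varepsilon)$. Then $g_1-g_0\in\mathcal H(C\varepsilon)$ has integral zero. The interior margins preserve Assumption A, so $(\theta_1,g_1)$ is admissible. It does not depend on the contexts, and we now condition on them.

Let $q_{0,t}(p)$ and $q_{1,t}(p)$ be the two purchase probabilities. Their difference is $C\varepsilon$-Lipschitz. It vanishes at $p_t^0$, because $p_t^0-(1-\varepsilon)u_t=\Psi(z_t)$. Under the alternative, the revenue slope at $p_t^0$ is
$$g_0(z_t)\,\frac{\varepsilon U'(z_t)}{1+\varepsilon U'(z_t)} .$$
So its oracle price satisfies $|p_t^1-p_t^0|\ge c_1\varepsilon$.

*Information.* Put $\mathsf H_t(p)=1-\sqrt{q_{0,t}q_{1,t}}-\sqrt{(1-q_{0,t})(1-q_{1,t})}$. We claim that
$$\mathsf H_t(p)\le C\varepsilon^2(p-p_t^0)^2 .$$
For $|p-p_t^0|\le\zeta$, both probabilities are bounded away from $0$ and $1$, and the claim follows.

For other prices it suffices to show $\mathsf H_t\le C\varepsilon^2$. The square roots of $g_1$ and $1-g_1$ are uniformly within $C\varepsilon$ of those of $g_0$ and $1-g_0$. The latter square roots are Lipschitz, since a nonnegative function on $\mathbb R$ satisfies $f'^2\le2\|f''\|_\infty f$. The index moves by $O(\varepsilon)$, so the claim follows.

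*Testing.* Let $A$ be the event that $\sum_t(p_t-p_t^0)^2\le c_1^2T\varepsilon^2/4$. On $A^c$, the total loss under instance $0$ is at least $cT\varepsilon^2$. On $A$, the same holds under instance $1$, by the triangle inequality.

Modify the policy to post $p_t^0$ from the first round in which its own price would violate the inequality defining $A$. Under each instance, the probability of never switching equals the original probability of $A$. For the modified policy, $\sum_t\mathsf H_t(p_t)\le CT\varepsilon^4\le1/8$ on every path, if $c_0$ is small.

The Hellinger affinity of the two transcript laws equals the expectation of $\prod_t(1-\mathsf H_t(p_t))$ when each outcome is drawn from the normalized geometric mean of the two Bernoulli laws. It is therefore at least $7/8$, and the total variation distance is below $1/2$. Hence $\mathbb P_0(A^c)+\mathbb P_1(A)\ge1/2$. One of the regrets is at least $cT\varepsilon^2$, which is of order $\sqrt T$. ∎

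## Appendix E. Proofs for Section 5

Let $\Phi_h$ be the sum of $M_I(u)$ over windows of scale $h$. There are $O(\lambda)$ scales. If at most $N_h$ windows of scale $h$ are visited, Lemma 2 gives
$$\Phi_h\le C\min\{N_hh^{2-2\beta},\,Th^{2\beta-2}\},\qquad N_h\le C/h.\tag{11}$$

For lower bounds, suppose that up to some time the only indices in $I$ are $n$ points of its core, all within $\ell$ of a point $x_0$ of the core. A multiple of $Q(x)=x-x_0$ gives
$$\Gamma_I\ge cn/(h^{2-2\beta}+n\ell^2).\tag{12}$$

For random indices, put $m_\tau=\sum_{t\le\tau}\nu_t$. By Lemma 9, with probability at least $1-T^{-2}$, all $I,\tau,Q$ with $\|Q\|_{I,\tau}\le1$ satisfy
$$\int w_IQ^2\,dm_\tau\le C\lambda,\qquad \sum_{t\le\tau}w_I(u_t)Q'(u_t)^2\le2\int w_IQ'^2\,dm_\tau+C\lambda h^{2\beta-2}.\tag{13}$$
The complementary event contributes $O(1)$ to $\mathbb E\Phi$. All visit counts used in the lower bounds below have polynomially large means, so they concentrate by Chernoff's inequality.

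*Proof of (a).* Maximize the bound (11) over $h$.

*Proof of (b).* Let $\nu$ be the index law, and let $b=ch/\lambda^2$ as in (3). Both kinds of law have the following property for a constant $\varepsilon>0$:

> (ND) If $B_x=[x-b,x+b]$ is centered in the support of $\nu$, then every interval of length $2\varepsilon b$ contains at most a fraction $1/(2k)$ of the mass of $B_x$.

Under (ND), at least half the mass of $B_x$ is at distance at least $\varepsilon b$ from all complex roots of a given nonzero $Q\in\mathcal P$. At such points, $|Q|\ge c\sup_{B_x}|Q|$. Hence
$$Q'(x)^2\le\frac C{b^2\,\nu(B_x)}\int_{B_x}Q^2\,d\nu .$$
We also have $\int_{B_y}\nu(B_x)^{-1}d\nu(x)\le2$, because each half of $B_y$ lies in $B_x$ for every $x$ in that half. Multiply the last display by $w_I(x)$ and integrate, using (3) where $\chi_I(x)\ge1/T$. For $\|Q\|_{I,0}\le1$, this gives
$$\int w_IQ'^2\,d\nu\le Cb^{-2}\int w_IQ^2\,d\nu+CT^{-2}.$$
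With (13), we conclude that
$$\Gamma_I\le C\lambda^5h^{-2}.\tag{14}$$
Since $N_h\le Ch^{-s}$,
$$\Phi_h\le C\lambda^5\min\{h^{-2-s},Th^{2\beta-2}\}\le C\lambda^5T^{\frac{2+s}{2\beta+s}}.$$
Conversely, at $h\asymp T^{-1/(2\beta+s)}$, at least $ch^{-s}$ cores each receive at least $cTh^s\asymp h^{-2\beta}$ visits. Lemma 2 gives $\Phi\ge ch^{-2-s}$.

*Proof of (c).* The measure $m_\tau$ has density at most $DT$. At distance at least $\ell$ from all roots, $|Q'|\le k|Q|/\ell$. The remaining real points have Lebesgue measure at most $2k\ell$. So (13) gives
$$\int w_IQ'^2\,dm_\tau\le C\lambda\ell^{-2}+C\ell DTh^{2\beta-2}.$$
Take $\ell=(DTh^{2\beta-2})^{-1/3}$. Then $\Gamma_I\le C\lambda(DTh^{2\beta-2})^{2/3}$, and
$$\Phi_h\le C\lambda\min\big\{h^{1-2\beta},\,(DT)^{2/3}h^{(4\beta-7)/3}\big\}\le C\lambda(DT)^{\frac{2\beta-1}{5\beta-5}} .$$
Combine this with (a).

For sharpness, let $K=\lfloor\min\{(DT)^{1/(5\beta-5)},T^{1/(4\beta-3)}\}\rfloor$ and let $c_0$ be small. In the left half of $\mathcal U_0$, place $K$ equally spaced intervals of length $c_0K^{1-\beta}$, each carrying uniform mass $c_0K^{4\beta-4}/T$. Spread the remaining mass over the rightmost quarter. The density is at most $D$. Apply (12) with $h\asymp1/K$, $n\asymp K^{4\beta-4}$ and $\ell\asymp K^{1-\beta}$. Each of $K$ windows has $M_I\ge cK^{2\beta-2}$, so $\Phi\ge cK^{2\beta-1}$.

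*Proof of (d).* Since $N_h\le4K$, (11) gives $\Phi_h\le C\sqrt{KT}$. For $h\le\lambda^3/K$, it also gives $\Phi_h=\widetilde O(TK^{2-2\beta})$. For larger $h$, property (ND) holds, so (14) gives $\Phi_h=\widetilde O(T^{3/(2\beta+1)})$.

For the lower bound, first let $K\le T^{1/(2\beta+1)}$. Apply (12) with $\ell=0$, $n\asymp T/K$ and $h\asymp\min\{c/K,(K/T)^{1/(4\beta-4)}\}$. This gives
$$\Phi\ge c\min\{\sqrt{KT},\,TK^{2-2\beta}\},$$
and in this range $TK^{2-2\beta}\ge T^{3/(2\beta+1)}$. For larger $K$, Lemma 2 at $h\asymp T^{-1/(2\beta+1)}$ gives $\Phi\ge cT^{3/(2\beta+1)}$.

*Proof of (e).* Take $K=\lfloor T^{1/(5\beta-5)}\rfloor$ and the short intervals used in (c). Each contains on the order of $TK^{1-\beta}\asymp K^{4\beta-4}$ sample points. Move these points to the front of the sequence, and apply (12) at the time the last of them arrives. As in (c), $\Phi\ge cK^{2\beta-1}$. ∎
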